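# Minimax Regret of Distributed Online Convex Optimization with Trusted Agents, Arbitrarily Many Adversaries and Bounded Cumulative Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online convex optimization over $n$ agents, of which $m$ are trusted and form a connected dominating set, while any number of the others may be Byzantine. Regret is measured on the unweighted average of the non-adversarial costs. It is linear in the worst case, so we bound it through the *cumulative discrepancy* $\Delta$ between the running costs of the normal and trusted agents. Suppose that $L$-Lipschitz convex costs on a set of radius $D$ are reported over a trusted tree of depth $\tau$. Given $\Delta$, a deterministic algorithm has regret at most $4LD\sqrt{\tau T}+D\Delta\sqrt{2\ln(n/m)}$, with no stochastic assumption. For a fixed network and $\sqrt T\ll\Delta\ll T$, we identify the exact limit of the minimax regret divided by $\Delta$ as the value of a martingale problem. On balls of dimension at least two, this value is asymptotic to $D\sqrt{2\ln(n/m)}$ as $n/m\to\infty$. On balls, with $n\ge3m$ and a long enough horizon, we also determine the price of not knowing $\Delta$ up to constants, and show that untrusted reports are indispensable. For strongly convex costs with discrepancy $O(\sqrt t)$, using these reports gives regret $O(\ln T)$, while ignoring them can force $\Omega(\sqrt T)$.

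**Keywords:** resilient online optimization; trusted agents; Byzantine majority; minimax regret

**MSC:** 68M14; 68W27; 90C25

## 1. Introduction

In a networked system under attack, the agents that remain intact still have to make a common decision from local information. If $H$ is the unknown set of these agents and $f_i$ is the cost of agent $i$, they would like to solve

$$\min_{x\in\Omega}\ \frac1{|H|}\sum_{i\in H}f_i(x). \tag{1}$$

An adversary can imitate an agent with a different cost, so (1) is not solvable in general [2,3]. One can settle for a convex combination of the costs [2], assume redundancy among them [4], or use stochastic side information about trust [5]. Trusted agents forming a connected dominating set allow consensus [6] and weighted optimization [7] against any number of adversaries. In statistical learning, a small trusted sample can make a mostly corrupted data set useful [8].

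Less is known when the costs change over time. The sublinear regret bounds of [9,10] concern weighted sums whose weights vary with time and with the attack. For the unweighted average and an honest majority, Dong et al. [11] showed that a broad class of robust gradient methods has linear regret, and they obtained sublinear stochastic regret for i.i.d. costs. The unweighted guarantees of [12] concern attacks on edges. Kong, Xu and Pan [1] set the most demanding goal: sublinear regret for the unweighted sum, with trusted agents and an arbitrary, unknown number of adversarial agents. Their assumptions do not suffice for this (Remark 2). It remains to determine what regret can be achieved in their model, and whether the untrusted agents are worth listening to at all.

This paper answers both questions in terms of the distance between the agents' *running sums* of costs. The costs of any single round may be unrelated. The algorithm, Follow the Softmax Comparator (FTSC), plays the point against which a soft maximum of all reported regrets is largest. The curvature introduced by the soft maximum depends only on the discrepancy, so a regularizer can cancel it. The lower bounds embed an arbitrary martingale transform into the regrets of any algorithm. To our knowledge, these are the first matching sublinear bounds for the unweighted objective with non-stochastic costs and a Byzantine majority of agents.

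Several ingredients have precedents. Filtering on accumulated gradients appears in [13], for i.i.d. data and an honest majority. With one agent, FTSC is a blocked form of follow-the-regularized-leader [14], and soft maxima are standard in multiobjective learning [15]. The potential giving the exact constant follows Burkholder's method, as used for online learning in [16]. The martingale problem is related to the maximal variation problem of [17], and orthogonal steps appear in the lower bounds of [18]. The price of adaptation is analogous to that in parameter-free learning [19].

Section 2 gives the model and Section 3 the algorithm. Section 4 states and proves the main results, Section 5 works out an example, and Section 6 concludes.

Norms are Euclidean, and $\operatorname{Lip}$ is the Lipschitz constant on $\Omega$. For real $\sigma$, a function $F$ is *$\sigma$-concave* if $F+\frac\sigma2\|\cdot\|^2$ is concave. We write $\operatorname{avg}_H r=|H|^{-1}\sum_{i\in H}r^i$. The letters $c,C$ denote positive absolute constants, and $u/\|u\|$ means $0$ when $u=0$.

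## 2. Network Model and Problem Formulation

### 2.1. Network Model

The $n$ agents are the vertices of a known undirected graph. They are divided into trusted agents $V_{\rm tr}$, normal agents $V_{\rm no}$ and adversarial agents. The set $V_{\rm tr}$ is known and has size $m$, with $1\le m<n$. Nothing is known about the division of the other, *untrusted*, agents. Adversarial agents may collude and send arbitrary messages. Put

$$H=V_{\rm tr}\cup V_{\rm no},\qquad \nu=\ln(n/m).$$

**Assumption 1.** *The trusted agents induce a connected subgraph, and every other agent has a trusted neighbor.*

Fix a spanning tree with a trusted root in which every untrusted agent is a leaf. Let $\tau$ be its depth.

### 2.2. Problem Formulation

The horizon $T\ge2\tau$ is known. In round $t$, each $i\in H$ chooses $x_i(t)\in\Omega$, observes its cost function $f_t^i$, and exchanges one message with each neighbor.

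**Assumption 2.** *The set $\Omega\subset\mathbb R^d$ is compact and convex, and lies in the ball $\mathbb B_D$ of radius $D$ about the origin. Each $f_t^i$ is $L$-Lipschitz and $\mu$-strongly convex on $\Omega$, where $\mu\ge0$.*

Both assumptions hold throughout. The regret of $j\in H$ is that of [1], divided by $|H|$:

$$Reg_T^j=\max_{y\in\Omega}\frac1{|H|}\sum_{t=1}^T\sum_{i\in H}\big(f_t^i(x_j(t))-f_t^i(y)\big). \tag{2}$$

**Definition 1.** Let $f_t^0=\frac1m\sum_{i\in V_{\rm tr}}f_t^i$. The *cumulative discrepancy* at time $t$ is

$$\delta_t=\max_{i\in V_{\rm no}}\operatorname{Lip}\Big(\sum_{s\le t}(f_s^i-f_s^0)\Big),$$

with $\delta_t=0$ if $V_{\rm no}=\emptyset$.

An *instance* consists of the set $H$, its cost sequences and the behavior of the adversarial agents. Let $Reg_T^*(\Delta)$ be the infimum, over possibly randomized algorithms, of the worst value of $\max_{j\in H}\mathbb E\,Reg_T^j$ over instances with $\mu=0$ and $\max_t\delta_t\le\Delta$. Our lower bounds use costs fixed in advance. Our upper bounds are deterministic, so they also hold for adaptively chosen costs.

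## 3. FTSC Algorithm

### 3.1. Algorithm Design

Time is divided into blocks of length $b=2\tau$, and block $k$ ends at $t_k=\min\{kb,T\}$. The parameters are $\lambda>0$, $\rho\ge0$ and a nondecreasing tolerance $\gamma_t$.

**Algorithm 1: FTSC.** Every agent sends its cost functions up the tree. The root performs the following steps.

*Filter Step.* For trusted $i$, set $\tilde f_t^i=f_t^0$. For untrusted $i$, accept its report as $\tilde f_t^i$ if the report satisfies Assumption 2 and keeps $\operatorname{Lip}\big(\sum_{s\le t}(\tilde f_s^i-f_s^0)\big)\le\gamma_t$. Otherwise set $\tilde f_t^i=f_t^0$.

*Update Step.* With $x(s)$ the common decision in round $s$, define

$$R_t^i(y)=\sum_{s\le t}\big(\tilde f_s^i(x(s))-\tilde f_s^i(y)\big),\qquad J_t(y)=\frac1\lambda\ln\Big(\frac1n\sum_{i=1}^ne^{\lambda R_t^i(y)}\Big)-\frac\rho2\|y\|^2. \tag{3}$$

Send a maximizer $z_k$ of $J_{t_k}$ over $\Omega$ down the tree. Throughout block $k$, all agents play $z_{k-2}$, where $z_{-1}=z_0$ is computed in advance.

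A round trip takes at most $2\tau$ rounds and uses only trusted relays, so each decision reaches all of $H$ in time. Define $R_t^0$ from $f^0$ in the same way. Whatever the adversaries send, the filter ensures:

- **(P1)** $R_t^i$ is $\mu t$-concave.
- **(P2)** $\operatorname{Lip}(R_t^i-R_t^0)\le\gamma_t$, and $R_t^i=R_t^0$ for trusted $i$.
- **(P3)** $R_t^i(y)\le R_{t-1}^i(y)+L\|y-x(t)\|$.
- **(P4)** If $\delta_t\le\gamma_t$ for all $t$, no normal report is rejected, and $Reg_T^j\le\max_y\operatorname{avg}_HR_T(y)$ for all $j\in H$.

**Remark 1.** For differentiable costs, agents may report only $g_t^i=\nabla f_t^i(x(t))$. The root then checks $\|g_t^i\|\le L$ and uses the surrogate $\langle g_t^i,y-x(t)\rangle+\frac\mu2\|y-x(t)\|^2$. Properties (P1)–(P4), and all our upper bounds, hold with $\delta_t$ replaced by $\max_{i\in V_{\rm no}}\|\sum_{s\le t}(g_s^i-g_s^0)\|$. This equals $\delta_t$ when the differences $f_t^i-f_t^0$ are affine. In this version the filter consists of norm checks, and maximizing (3) is a smooth concave program for the parameters used below.

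### 3.2. Soft Maximum and Potential

**Lemma 1.** *Let $F_0,\dots,F_N$ be continuous on $\Omega$, and let $S=\lambda^{-1}\ln\sum_{i=1}^N\pi_ie^{\lambda F_i}$ with all $\pi_i>0$.*

1. *If each $F_i$, $i\ge1$, is $\sigma$-concave and $\operatorname{Lip}(F_i-F_0)\le\Lambda$, then $S$ is $(\sigma-\lambda\Lambda^2)$-concave and $\operatorname{Lip}(S-F_0)\le\Lambda$.*
2. *Let $N=2$. If $F_1$ is concave, $F_2$ is $\sigma$-concave, $\operatorname{Lip}(F_2-F_1)\le\Lambda$ and $\lambda\Lambda^2\le\sigma$, then $S$ is concave.*

**Proof.** Restrict to a segment parametrized by arc length. Mollification preserves the hypotheses on interior subsegments, and the conclusions pass to uniform limits. We may therefore assume smoothness. With probabilities $q_i\propto\pi_ie^{\lambda F_i}$,

$$S'=\sum_iq_iF_i',\qquad S''=\sum_iq_iF_i''+\lambda\operatorname{Var}_q(F_i').$$

In part 1, $|S'-F_0'|\le\Lambda$, and the variance is at most $\sum_iq_i(F_i'-F_0')^2\le\Lambda^2$. In part 2, $S''\le-q_2\sigma+\lambda q_1q_2\Lambda^2\le0$. □

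Call $\Psi(r,y)$ a *potential* if it is nondecreasing in each coordinate of $r$ and $\Psi(r+a\mathbf 1,y)=\Psi(r,y)+a$ for real $a$. Algorithm 1 can be run with any $J_t(y)=\Psi(R_t(y),y)$, and the vector $R_t$ may collect the outputs of several filters. If $J_t$ is not continuous, we maximize its upper semicontinuous hull.

**Lemma 2.** *Suppose that $J_{t_k}$ is bounded and $\sigma_k$-concave, with $\sigma_k\ge0$. Then*

$$\sup J_T\le\sup J_0+\sum_{k=0}^{\lceil T/b\rceil-1}\ \max_{0\le a\le\operatorname{diam}\Omega}\Big(2bLa-\frac{\sigma_k}2a^2\Big). \tag{4}$$

*In particular, let $J_t=Q_t-\frac{\sigma_*}2\|y\|^2$, where each $Q_t$ is concave and $\sigma_*=4L\sqrt{\tau T}/D$. Then*

$$\sup Q_T\le\sup Q_0+4LD\sqrt{\tau T}. \tag{5}$$

**Proof.** By (P3) and the definition of a potential,

$$J_{t_k}(y)\le J_{t_{k-1}}(y)+bL\|y-z_{k-2}\|.$$

This inequality and the concavity moduli pass to the hulls. Put $a_k=\|z_k-z_{k-1}\|$, so that $a_0=0$. Since $z_{k-1}$ maximizes $J_{t_{k-1}}$,

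$$J_{t_k}(z_k)\le J_{t_{k-1}}(z_{k-1})-\frac{\sigma_{k-1}}2a_k^2+bL(a_k+a_{k-1}).$$

Summing gives (4). For $\sigma_k=\sigma_*$, the sum in (4) is at most $(2T/b)\cdot2b^2L^2/\sigma_*=2LD\sqrt{\tau T}$. Removing the regularizer costs at most $\sigma_*D^2/2=2LD\sqrt{\tau T}$. □

## 4. Main Results

**Theorem 1 (Agent's Regret).** *For any number of adversarial agents and every $j\in H$, FTSC has the following guarantees.*

1. *Suppose $\delta_t\le\Delta$ for all $t$, where $\Delta>0$. Take $\gamma_t=\Delta$, $\lambda=\sqrt{2\nu}/(D\Delta)$ and $\rho=\lambda\Delta^2+\sigma_*$. Then*
$$Reg_T^j\le4LD\sqrt{\tau T}+D\Delta\sqrt{2\nu}. \tag{6}$$
2. *Suppose $\mu>0$ and $\delta_t\le\Gamma\sqrt t$ for all $t$, where $\Gamma>0$. Take $\gamma_t=\Gamma\sqrt t$, $\lambda=\mu/(2\Gamma^2)$ and $\rho=0$. Then*
$$Reg_T^j\le\frac{8\tau L^2}\mu(2+\ln T)+\frac{2\Gamma^2\nu}\mu. \tag{7}$$

The orders $\sqrt T$ and $\ln T$ are unavoidable even without adversaries [18]. The next theorem concerns the remaining terms.

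**Definition 2.** A *transform* consists of an $\Omega$-valued martingale $Y_0,\dots,Y_K$ on a finite filtered probability space, with $Y_0$ constant, and predictable vectors $e_k^i$ of norm at most $1$ that vanish for trusted $i$. Put

$$Z^i=\sum_{k=1}^K\langle e_k^i,Y_k-Y_{k-1}\rangle,\qquad \varphi(r)=\max_{H\supseteq V_{\rm tr}}\operatorname{avg}_Hr,\qquad \mathcal M=\sup\mathbb E\,\varphi(Z),$$

where the supremum is over all transforms. It is finite because $\mathbb E(Z^i)^2\le D^2$.

**Theorem 2 (Minimax Regret).**

1. *For every $\Delta>0$, $Reg_T^*(\Delta)\le\mathcal M\Delta+4LD\sqrt{\tau T}$. Fix the network, $\Omega$ and $L$, and let $T\to\infty$ with $\Delta/\sqrt T\to\infty$ and $\Delta/T\to0$. Then*
$$Reg_T^*(\Delta)/\Delta\longrightarrow\mathcal M.$$
2. *If $\Omega=\mathbb B_D$ and $d\ge2$, then $\mathcal M=(1+o(1))D\sqrt{2\nu}$ as $n/m\to\infty$.*
3. *Let $\Omega=\mathbb B_D$, $d\ge1$ and $n\ge3m$. If $T\ge3\nu(1+4\Delta/L)$, then $Reg_T^*(\Delta)\ge D\Delta\sqrt\nu/12$. If $0<\mu\le L/(4D)$ and $T$ is large enough in terms of the other parameters, every algorithm has expected regret at least $\Gamma^2\nu/(512\mu)$ on some instance with $\delta_t\le\Gamma\sqrt t$.*

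FTSC uses a bound on the discrepancy. The next theorem removes this requirement and determines the cost of doing so.

**Theorem 3 (Unknown Discrepancy).** *Let $\mu=0$. For $B>0$ put $\ell=\log_2\big(2+D\Delta\sqrt{1+\nu}/B\big)$.*

1. *For each $B\ge LD\sqrt{\tau T}$, one deterministic algorithm satisfies, on every instance and for all $j\in H$, with $\Delta=\max_t\delta_t$,*
$$Reg_T^j\le C\big(B+D\Delta\sqrt{\ell(\ell+\nu)}\big).$$
*Its regret is at most $5B$ when $V_{\rm no}=\emptyset$.*
2. *Let $\Omega=\mathbb B_D$, $n\ge3m$ and $T\ge3(\nu+\ell)(1+4\Delta/L)$. Suppose an algorithm has expected regret at most $B$ whenever $V_{\rm no}=\emptyset$. Then it has expected regret at least $cD\Delta\sqrt{\ell(\ell+\nu)}$ on some instance with $\max_t\delta_t\le\Delta$.*

A trusted agent $j$ has *lag* $\theta$ if, when all agents follow the algorithm, the law of $x_j(t)$ does not depend on untrusted costs from rounds after $t-\theta$. If the trusted agents ignore untrusted messages, then $\theta=\infty$.

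**Theorem 4 (Value of Untrusted Reports).** *Let $\Omega=\mathbb B_D$ and $n\ge2m$, and let a trusted agent $j$ have lag $\theta$. The following bounds hold on instances with no adversarial agent.*

1. *Let $\mu=0$ and let $h$ be an integer with $1\le h\le\min\{\theta,4\Delta/L,T/2\}$. Some instance with $\max_t\delta_t\le\Delta$ has $\mathbb E\,Reg_T^j\ge LD\sqrt{hT}/64$.*
2. *Let $\theta=\infty$ and $0<\mu\le L/(4D)$. For all large $T$, some instance with $\delta_t\le\Gamma\sqrt t$ has $\mathbb E\,Reg_T^j\ge cL\Gamma\sqrt T/\mu$.*

For example, take a fixed network and $\Delta=L\sqrt T$. Ignoring the untrusted agents costs $\Omega(T^{3/4})$, while FTSC achieves $O(\sqrt T)$ even if most of them lie. In the strongly convex case the gap is $\sqrt T$ against $\ln T$.

The factor $\sqrt\tau$ in (6) is also needed on some graphs. Let the trusted agents form a path, with the root at one end and all untrusted agents attached only to the other. The root then has lag $\tau$ under every algorithm, and part 1 applies with $h=\tau$ whenever $\Delta\ge L\tau/4$.

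### Proof of the Main Results

**Proof of Theorem 1.** Let $S_t$ be the first term of $J_t$ in (3). Keeping only the terms in $H$ and applying Jensen's inequality gives

$$\operatorname{avg}_HR_T(y)\le S_T(y)+\lambda^{-1}\ln(n/|H|)\le S_T(y)+\nu/\lambda. \tag{8}$$

By (P1), (P2) and Lemma 1, $S_t$ is $(\mu t-\lambda\gamma_t^2)$-concave.

In part 1, $Q_t=S_t-\frac{\lambda\Delta^2}2\|y\|^2$ is concave and $Q_0\le0$. By (P4), (5) and (8),

$$Reg_T^j\le4LD\sqrt{\tau T}+\frac{\lambda\Delta^2D^2}2+\frac\nu\lambda,$$

which is (6).

In part 2, $J_0=0$ and $\sigma_k=\mu kb/2$ for $k<\lceil T/b\rceil$. Assumption 2 implies $\operatorname{diam}\Omega\le2L/\mu$. Hence the term $k=0$ of (4) is at most $4bL^2/\mu$, and the term $k\ge1$ is at most $4bL^2/(\mu k)$. Summing and using (8) gives (7). □

The lower bounds rest on two further lemmas.

**Lemma 3 (Embedding).** *Let $0\le\mu\le L/(4D)$. Fix an algorithm, a trusted agent $j$ and a $K$-step transform. Let $h\ge1$ and $T_0\ge0$ be integers with $T_0+2hK\le T$, and let $0<A\le Lh/4$. There is a random variable $\zeta$ with*

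$$\mathbb E\zeta\ge-\frac{\mu T}2\,\mathbb E\|Y_K-Y_0\|^2$$

*and the following property. For every outcome $\omega$ and every $H\supseteq V_{\rm tr}$, some instance with non-adversarial set $H$ satisfies*

$$\mathbb E_{\rm alg}Reg_T^j\ge A\operatorname{avg}_HZ(\omega)+\zeta(\omega). \tag{9}$$

*In this instance $\delta_t\le A$ for all $t$, and $\delta_t=0$ for $t\le T_0$ and for $t=T$. If $j$ has lag at least $h$, the same holds when the vectors $e_k^i$ are only adapted, rather than predictable.*

**Proof.** After round $T_0$, place $K$ consecutive intervals of $2h$ rounds. In interval $k$, set

$$(y_t,v_t^i)=\begin{cases}(Y_{k-1},\,-Ae_k^i/h)&\text{in the first }h\text{ rounds},\\ (Y_k,\,+Ae_k^i/h)&\text{in the last }h\text{ rounds}.\end{cases}$$

Outside these intervals let $v_t^i=0$, with $y_t=Y_0$ before them and $y_t=Y_K$ after them. Then $\|v_t^i\|\le L/4$ and

$$\sum_t\langle v_t^i,y_t-Y_K\rangle=AZ^i. \tag{10}$$

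For each $\omega$ we define costs for all $n$ agents recursively, and let all of them follow the algorithm. Let $\bar x_t$ be the mean of $x_j(t)$ over the algorithm's randomness, given the costs already defined. Put

$$c_t=\frac L4\,\frac{\bar x_t-y_t}{\|\bar x_t-y_t\|},\qquad f_t^i(x)=\langle v_t^i+c_t,x\rangle+\frac\mu2\|x-y_t\|^2.$$

The gradients have norm at most $L/2+2\mu D\le L$. Also $f_t^i-f_t^0=\langle v_t^i,\cdot\rangle$, which gives the claims about $\delta_t$.

The common term $c_t$ ensures that $\langle v_t^i+c_t,\bar x_t-y_t\rangle\ge0$ for every $i$ at once. Jensen's inequality therefore gives

$$\mathbb E_{\rm alg}f_t^i(x_j(t))-f_t^i(Y_K)\ge\langle v_t^i,y_t-Y_K\rangle+\zeta_t,\qquad \zeta_t=\langle c_t,y_t-Y_K\rangle-\frac\mu2\|Y_K-y_t\|^2.$$

Set $\zeta=\sum_t\zeta_t$. Declare the agents outside $H$ adversarial, without changing their behavior. Summing over $t$, averaging over $H$ and using (10) gives (9).

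It remains to bound $\mathbb E\zeta$. Let $(\mathcal F_k)$ be the filtration of the transform, and put $\mathcal G_t=\mathcal F_k$ in the rounds where $y_t$ was set to $Y_k$. By induction, $\bar x_t$ and $c_t$ are $\mathcal G_t$-measurable:

- In the predictable case, all costs of a round $s<t$ are $\mathcal G_s$-measurable.
- In the adapted case, this is still true of the trusted costs. The untrusted costs of a round $s\le t-h$ are $\mathcal G_{s+h}$-measurable, and later ones do not affect $\bar x_t$.

Since $\mathbb E[Y_K\mid\mathcal G_t]=y_t$, the linear part of $\zeta_t$ has mean zero. Finally, $\mathbb E\|Y_K-y_t\|^2\le\mathbb E\|Y_K-Y_0\|^2$. □

**Lemma 4.** *For $K\ge1$ and $r>0$ there is a martingale $Y_k=\sum_{l\le k}s_lu_l$, $0\le k\le K$, in $\mathbb B_r$, with independent uniform signs $s_l$ and predictable vectors $u_l$, such that $\mathbb E\sum_l\|u_l\|\ge r\sqrt K/4$. If $d\ge2$ or $K=1$, one can take $\|u_l\|=r/\sqrt K$ for all $l$.*

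**Proof.** If $d\ge2$, choose $u_l\perp Y_{l-1}$ of length $r/\sqrt K$, so that $\|Y_k\|^2=kr^2/K$.

If $d=1$, take steps of size $r/\lceil\sqrt K\rceil$ until the walk reaches $\pm r$, and then stop. Let $p$ be the probability of reaching $\pm r$ within $K$ steps, and let $X$ count the nonzero steps. Then $\mathbb EX=\lceil\sqrt K\rceil^2\,\mathbb EY_K^2/r^2\ge Kp$, and also $\mathbb EX\ge K(1-p)$. Thus $\mathbb EX\ge K/2$, and the claim follows from $\lceil\sqrt K\rceil\le2\sqrt K$. □

**Proof of Theorem 2.** *Part 1.* Define

$$U(r,y)=\sup\{\mathbb E\,\varphi(r+\Delta Z):\ \text{transforms with }Y_0=y\}.$$

This is a potential, with $\varphi(r)\le U(r,y)\le\varphi(r)+\Delta\mathcal M$. Use the filter with $\gamma_t=\Delta$. We show that $Q_t(y)=U(R_t(y),y)$ is concave.

Drop the index $t$, and let $y=p_0y_0+p_1y_1$ be a convex combination of distinct points. Put $\bar r^i=p_0R^i(y_0)+p_1R^i(y_1)$, so that $\bar r\le R(y)$ by (P1). By (P2) there are vectors $e^i$ of norm at most $1$, zero for trusted $i$, with

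$$\Delta\langle e^i,y_1-y_0\rangle=(R^i-R^0)(y_1)-(R^i-R^0)(y_0).$$

For $a=0,1$ this gives

$$R^i(y_a)=\bar r^i+\Delta\langle e^i,y_a-y\rangle+\beta_a,\qquad \beta_a=R^0(y_a)-\bar r^0,$$

where $p_0\beta_0+p_1\beta_1=0$. Start a transform by moving from $y$ to $y_a$ with probability $p_a$, using the vectors $e^i$, and continue almost optimally from $y_a$. This shows that

$$Q(y)\ge U(\bar r,y)\ge\sum_ap_aU(R(y_a)-\beta_a\mathbf1,y_a)=\sum_ap_aQ(y_a).$$

Now (5), (P4) and $\operatorname{avg}_H\le\varphi\le U$ give the upper bound.

Conversely, fix a $K$-step transform and put $A=\Delta$, $h=\lceil4\Delta/L\rceil$ and $T_0=0$. As $\Delta/T\to0$, eventually $2hK\le T$. In Lemma 3, choose $H$ to attain $\varphi(Z(\omega))$ and average over $\omega$. This yields $Reg_T^*(\Delta)\ge\Delta\,\mathbb E\varphi(Z)$. Taking the supremum over transforms proves the limit.

*Part 2.* Part 1 and (6) give $\mathcal M\le D\sqrt{2\nu}$. For the reverse bound, form $G=\lfloor(e^\nu-1)/\lceil\nu\rceil\rfloor$ disjoint groups of $m\lceil\nu\rceil$ untrusted agents. Give each group an independent uniform label $a\in\{\pm1\}^K$. Use Lemma 4 with $r=D$, and set

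$$e_k^i=a_ku_k/\|u_k\|\quad\text{for }i\text{ in a group labeled }a, \tag{11}$$

with $e_k^i=0$ for all other agents. The members of a group have $Z^i=D\langle a,s\rangle/\sqrt K$, and these values are independent across groups.

Let $H$ consist of the trusted agents and the group with the largest value. Let $K\to\infty$, fixing for each $K$ labels that do at least as well as average. The central limit theorem and the uniform bound on second moments give

$$\mathcal M\ge\frac{\lceil\nu\rceil}{\lceil\nu\rceil+1}\,D\;\mathbb E\max_{g\le G}\xi_g$$

for independent standard normal variables $\xi_g$. The expectation is $(1+o(1))\sqrt{2\ln G}$, and $\ln G\sim\nu$.

*Part 3.* Let $N=\lfloor\log_2(n/m-1)\rfloor\ge1$, so that $\nu/2\le N\le3\nu/2$. For $K\le N$, form $2^K$ disjoint groups of $m$ untrusted agents, one for each label in $\{\pm1\}^K$. Use Lemma 4 with $r\le D$, and the vectors (11). Let $H$ consist of the trusted agents and the group labeled by the realized signs $s$. Then $\operatorname{avg}_HZ=\frac12\sum_k\|u_k\|$. By Lemma 3, some instance has

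$$\mathbb E\,Reg_T^j\ge\frac{Ar\sqrt K}8-\frac{\mu Tr^2}2. \tag{12}$$

For $\mu=0$, take $K=N$, $r=D$, $A=\Delta$, $h=\lceil4\Delta/L\rceil$ and $T_0=0$. The condition on $T$ ensures $2hK\le T$, and $\sqrt N/8\ge\sqrt\nu/12$.

For $\mu>0$, take $K=N$, $T_0=\lceil T/2\rceil$, $A=\Gamma\sqrt{T/2}$, $h=\lceil4A/L\rceil$ and $r=A\sqrt K/(8\mu T)$. These choices are admissible for large $T$ and give $\delta_t\le\Gamma\sqrt t$. The right side of (12) equals $A^2K/(128\mu T)\ge\Gamma^2\nu/(512\mu)$. □

**Remark 2.** Take $K=1$, $T_0=0$, $h=\lfloor T/2\rfloor$, $A=Lh/4$ and a small constant $r$ in (12). Every algorithm then has regret $\Omega(T)$ on scalar, strongly convex quadratic costs. Hence Theorem 1 of [1], which assumes no relation among the costs, cannot hold as stated. Inequality (27) of that paper compares two weighted sums whose terms can have either sign.

**Remark 3.** In all our lower-bound instances, the cumulative costs of all agents coincide at time $T$. Thus redundancy in hindsight, which makes the offline problem trivial, does not control online regret.

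**Proof of Theorem 3.** *Part 1.* Run filters with the constant tolerances

$$\Delta_k=\frac{2^kB}{D\sqrt{1+\nu}},\qquad k=1,\dots,k_*,$$

where $k_*\ge1$ is the first index with $\Delta_{k_*}\ge2LT$. Let $S^k$ be the soft maximum in (3) for filter $k$, with parameter $\lambda_k$, where

$$W_k=\Delta_k\sqrt{1+\nu/k},\qquad\lambda_k=\frac{W_k}{D\Delta_k^2},\qquad\eta_k=\frac1{36DW_k},\qquad\pi_k=\frac{4^{-k}}{36}.$$

The sequence $W_k$ is increasing, and $DW_k\le2^kB$. Suppressing the time index, define

$$F^k=S^k-\frac{W_k}D\|y\|^2,\qquad Q^0=R^0,\qquad Q^k=\frac1{\eta_k}\ln\big(e^{\eta_kQ^{k-1}}+\pi_ke^{\eta_kF^k}\big).$$

By Lemma 1(1), $F^k$ is $(W_k/D)$-concave and $\operatorname{Lip}(F^k-R^0)\le\Delta_k+2W_k\le3W_k$.

We claim that $Q^k$ is concave and $\operatorname{Lip}(Q^k-R^0)\le3W_k$. By induction, $\operatorname{Lip}(F^k-Q^{k-1})\le6W_k$. Since $\eta_k(6W_k)^2=W_k/D$, Lemma 1(2) gives concavity. Lemma 1(1) gives the Lipschitz bound.

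The function $Q^{k_*}$ is a potential in $R^0$ and the outputs of all filters. Run Algorithm 1 with $J=Q^{k_*}-\frac{\sigma_*}2\|y\|^2$. At time $0$ we have $F^k\le0\le Q^{k-1}$, so $Q^k-Q^{k-1}\le\pi_k/\eta_k\le2^{-k}B$. Hence $Q^{k_*}\le B$ at time $0$. By (5), at time $T$,

$$R^0\le Q^1\le\dots\le Q^{k_*}\le5B.$$

This proves the claim for $V_{\rm no}=\emptyset$.

In general $\Delta\le2LT$, so there is a first $k\ge1$ with $\Delta_k\ge\Delta$. We have $\nu/\lambda_k\le kDW_k$ and $F^k\le Q^k+\eta_k^{-1}\ln(1/\pi_k)$. Applying (P4) and (8) to filter $k$ gives

$$Reg_T^j\le5B+DW_k\big(36\ln(36\cdot4^k)+1+k\big)\le5B+181\,D\Delta_k\sqrt{k(k+\nu)}.$$

If $k=1$, the last term is $362B$. Otherwise $\Delta_k<2\Delta$ and $k\le\ell+1\le2\ell$. This proves part 1.

*Part 2.* Here $\nu>1$, so the case $\ell<10$ follows from Theorem 2(3). Otherwise put $q=\lfloor\ell/2\rfloor-4\ge\ell/12$, and take $N$ as in the proof of Theorem 2(3).

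We build a martingale from $q$ stages. Each stage starts at $0$ and runs the $K$-step walk of Lemma 4 with $r=D/2$. An independent fair coin then moves the current point $Y$ to $0$ or to $2Y$, with all $e^i=0$ during this step. After the second outcome the martingale stays constant. Let $\mathcal A$ be the event that all $q$ coins choose $0$.

- If $q\le N$, take $K=\lfloor N/q\rfloor$ and label groups of $m$ agents by all strings of $qK$ signs, as in (11). Given $\mathcal A$, the group matching the realized signs has mean $Z^i$ at least $qD\sqrt K/8\ge D\sqrt{q(q+N)}/16$.
- If $q>N$, take $K=1$ and one group of $m$ agents with label $(1,\dots,1)$. Add to $\mathcal A$ the requirement that all $q$ signs equal $1$. On $\mathcal A$, this group has $Z^i=qD/2\ge D\sqrt{q(q+N)}/16$.

In both cases $\mathbb P(\mathcal A)\ge4^{-q}$ and there are at most $N+2q$ steps. Lemma 3 therefore applies with $A=\Delta$, $h=\lceil4\Delta/L\rceil$ and $T_0=0$.

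Taking $H=V_{\rm tr}$ in (9) shows that $\zeta\le B$ for every outcome. Since $\mathbb E\zeta\ge0$, it follows that $\mathbb E[\zeta\mid\mathcal A]\ge-4^qB$. Now let $H$ consist of the trusted agents and the group above, and average (9) over $\mathcal A$. Using $N\ge\nu/2$, some instance has

$$\mathbb E\,Reg_T^j\ge\frac{D\Delta\sqrt{q(q+\nu)}}{46}-4^qB.$$

Finally, $4^qB\le2^{\ell-8}B\le D\Delta\sqrt{1+\nu}/128$. Together with $q\ge\ell/12$, this proves the claim. □

**Proof of Theorem 4.** Use Lemma 4 and give every untrusted agent the adapted vectors $e_k^i=s_ku_k/\|u_k\|$. Let $H$ contain all agents, so that $\operatorname{avg}_HZ\ge\frac12\sum_k\|u_k\|$. By the last assertion of Lemma 3, (12) holds whenever $h\le\theta$, now without the restriction $K\le N$. Put $A=Lh/4$.

For part 1, take $T_0=0$, $r=D$ and $K=\lfloor T/(2h)\rfloor\ge T/(4h)$.

For part 2, take

$$T_0=\lceil T/2\rceil,\qquad h=\Big\lfloor\frac{4\Gamma\sqrt{T/2}}L\Big\rfloor,\qquad K=\Big\lfloor\frac{T-T_0}{2h}\Big\rfloor,\qquad r=\frac{A\sqrt K}{8\mu T}.$$

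Then $\delta_t\le\Gamma\sqrt t$, and $r\to0$ as $T\to\infty$. The right side of (12) is $A^2K/(128\mu T)\sim L^2h/(8192\mu)$, which has the stated order. □

## 5. Illustrative Example

Consider sensors that observe one arbitrary stream of convex $L$-Lipschitz costs $F_1,F_2,\dots$ with unknown offsets, so that $f_t^i=F_{t+o_i}$ with $o_i\in\{0,\dots,w\}$. Their costs in a given round may be unrelated. However, two running sums differ by at most $w$ terms at each end, so $\delta_t\le2Lw$. Theorem 1 gives

$$Reg_T^j\le4LD\sqrt{\tau T}+2LDw\sqrt{2\ln(n/m)},$$

however many untrusted sensors are compromised.

If the trusted sensors receive the stream $w$ rounds after the normal ones, relying on them alone is a form of delayed feedback, whose usual cost is of order $\sqrt{wT}$ [20]. Under FTSC the offset contributes only an additive term independent of $T$.

## 6. Conclusions

With a trusted connected dominating set and bounded cumulative discrepancy, arbitrarily many adversaries add at most $D\Delta\sqrt{2\ln(n/m)}$ to a regret of order $LD\sqrt{\tau T}$. For $\sqrt T\ll\Delta\ll T$, the optimal coefficient of $\Delta$ is the martingale value $\mathcal M$. FTSC attains it asymptotically as $n/m\to\infty$ on balls of dimension at least two.

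Two questions remain open. FTSC gathers all reports at a trusted root, and we do not know whether the same rates are possible with messages of size independent of $n$. Its gradient version measures discrepancy along the played trajectory, and we do not know whether gradient reports suffice under Definition 1 for general convex costs.
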